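# Read-only asynchronous generalized Nash equilibrium seeking with node variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AD-GENO of Cenedese, Belgioioso, Grammatico and Cao computes generalized Nash equilibria asynchronously, with auxiliary variables on the nodes only. To do so, each agent adds to an accumulator, or mailbox, in the memory of each neighbour. We ask whether the mailbox can be removed, so that agents only read each other's current estimates. We first prove an obstruction: no smooth update rule of this kind, whatever its finite memory, responds correctly to small changes in the private resources. We then show that it suffices to know which endpoint of each edge updated last. The resulting algorithm keeps one auxiliary vector and one time stamp per agent. It converges almost surely with constant step sizes, and linearly if the local constraints are polyhedral. Its step sizes do not depend on the update frequencies, which we show to be impossible for AD-GENO on dense graphs. It tolerates delayed strategies but needs current multipliers. A variant that waits for its neighbours tolerates arbitrary delays and publishes one bit in place of the stamp.

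## I. INTRODUCTION

### A. Motivation and literature overview

Distributed algorithms for generalized Nash equilibria (GNE) give each agent a copy of the multiplier of the coupling constraints, and use auxiliary variables to make the copies agree [3]. Asynchronous algorithms usually place these variables on the edges of the network, both in games [4], [5] and in optimization [6]–[8]. The memory of an agent then grows with its degree.

Cenedese et al. [1], [2] replace the edge variables by one vector $z_i$ per node. In their synchronous algorithm, SD-GENO, the limit is correct because $\sum_i z_i$ stays zero. This identity breaks when one agent updates alone. Their asynchronous algorithm, AD-GENO, therefore makes the active agent add a correction to a mailbox $\mu_j$ of each neighbour $j$, which $j$ later reads and resets. Every correction has to be counted exactly once.

Remark 3 of [1] explains why that construction needs $\mu_j$. It leaves open whether another algorithm could do without it. We therefore ask:

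*Can the equilibrium be computed exactly, with constant steps and node variables only, if each agent just reads the current estimates of its neighbours and may miss any number of their updates?*

The answer depends on whether the agents know the order of their updates.

1. With the estimates alone, no smooth time-invariant scheme responds correctly, even on the complete graph and with known update frequencies (Theorem 1).
2. With time stamps, the answer is yes (Theorem 2). An agent integrates its disagreement only with those neighbours that have updated since it last did, and corrects $z_i$ for its own move.
3. One choice of step sizes works for all update frequencies. AD-GENO has no such choice on any graph with more edges than nodes (Proposition 1).
4. If the agents may wait, one public bit each suffices under arbitrary delays (Theorem 3).

The closest negative results concern particular schemes. Wu et al. [7] observe that EXTRA can fail when run asynchronously, and introduce edge variables to repair it. Berenbrink et al. [9] study unilateral averaging, which does not preserve the mean. Theorem 1 covers a whole class of schemes. Its last step is a cut-and-paste argument in the spirit of the crossing arguments for message spaces [10].

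Our algorithm is derived from the primal-dual method of multipliers (PDMM) [11], a Peaceman–Rachford splitting [12] whose randomized convergence is studied in [13]. PDMM has simplified and broadcast forms [11], [14]. As far as we know, its asynchronous implementations all keep a vector per edge. Steps independent of the update frequencies are also known for edge-based optimization methods [8], [15]. The new ingredient here is Lemma 1: the order of the last updates lets one eliminate the edge variables exactly, along every activation sequence.

We borrow the local preconditioner from [1], [3] and the time stamps from Lamport [16]. The probability-weighted Lyapunov function comes from [15], [17], and the treatment of delays follows [6]. The waiting rule in Theorem 3 is scheduling by edge reversal [18].

### B. Structure of the paper

Section II fixes the notation, and Section III describes the game and the communication model. Section IV proves the obstruction. Section V derives the algorithm, and Section VI compares it with AD-GENO. Section VII concludes. The proofs are in the Appendix.

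## II. NOTATION

### A. Basic notation

Vectors are stacked by $\mathrm{col}(\cdot)$, and bold letters collect the variables of all agents. The Euclidean norm and the induced matrix norm are both written $\|\cdot\|$. For $\Phi\succ0$ we set $\|u\|_\Phi^2=u^\top\Phi u$. The letter $C$ denotes deterministic constants that may change from line to line.

### B. Operator-theoretic notation

For a closed convex set $S$, $\mathrm{proj}_S$ is the projection and $\mathrm N_S$ is the normal cone operator, which is monotone. We abbreviate $\mathrm{proj}_{\mathbb R^m_{\ge0}}$ to $[\,\cdot\,]_+$ and $\mathrm N_{\mathbb R^m_{\ge0}}$ to $\mathrm N_+$.

## III. PROBLEM FORMULATION

### A. Mathematical formulation

Each agent $i\in\mathcal N=\{1,\dots,N\}$, with $N\ge2$, chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $f_i(x_i,\boldsymbol x_{-i})$. The agents share the $m$ constraints
$$A\boldsymbol x:=\sum_iA_ix_i\le b:=\sum_ib_i .$$
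The set $\Omega_i$, the matrix $A_i$ and the share $b_i$ are private. Let $\boldsymbol\Omega=\prod_i\Omega_i$, $F_i=\nabla_{x_i}f_i$ and $F=\mathrm{col}(F_1,\dots,F_N)$.

**Standing Assumption 1 (Regular game).** Each $\Omega_i$ is compact and convex, and some $\boldsymbol x\in\boldsymbol\Omega$ satisfies $A\boldsymbol x<b$. Each $f_i$ is convex and continuously differentiable in $x_i$. On $\boldsymbol\Omega$, the map $F$ is $\alpha$-strongly monotone and $\ell$-Lipschitz, with $0<\alpha\le\ell$. □

### B. Variational GNE

The variational GNE (v-GNE) is the unique solution $\boldsymbol x^*$ of the variational inequality defined by $F$ on the feasible set [19]. It is characterized by the existence of $\lambda^*$ such that
$$0\in F_i(\boldsymbol x^*)+A_i^\top\lambda^*+\mathrm N_{\Omega_i}(x_i^*)\quad(i\in\mathcal N),\qquad A\boldsymbol x^*-b\in\mathrm N_+(\lambda^*).\tag{1}$$

### C. Communication network

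The agents are the nodes of a connected undirected graph with neighbourhoods $\mathcal N_i\not\ni i$, degrees $d_i$ and Laplacian $L$. We write $(L\boldsymbol\lambda)_i=\sum_{j\in\mathcal N_i}(\lambda_i-\lambda_j)$. As in [1], $F_i$ depends only on $x_i$ and on the strategies of the neighbours.

Communication is *read-only*. Each agent has a public memory that only it can write. When active, it reads the public memories of its neighbours and changes its own variables.

**Standing Assumption 2 (Random activation).** At iteration $k$ one agent $i_k$ is active. It is drawn independently of the past, with $\mathbb P[i_k=i]=p_i>0$. □

We set $p_{\min}=\min_ip_i$.

## IV. READ-ONLY ALGORITHMS WITHOUT TIME STAMPS

### A. A test game and a class of schemes

The obstruction already appears in the scalar game
$$\Omega_i=[-1,1],\qquad f_i=\tfrac12x_i^2-x_i,\qquad \sum_ix_i\le\sum_ib_i.\tag{2}$$
For $|b|<N$ its solution is $x_i^*=b/N$, $\lambda^*=1-b/N$. We start the agents at the solution for $\boldsymbol b=\mathrm{col}(b_1,\dots,b_N)=0$ and give them small nonzero shares.

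Let $y_i$ be what agent $i$ publishes. We require the intended limit $\boldsymbol y^*(b)$ to depend on the shares only through their sum $b$, and to be affine near $0$ with slope $v\neq0$. The main example is $y_i=(x_i,\lambda_i)$, for which $v_i=(1,-1)/N$. Further signals, such as residuals that should tend to zero, may be included.

**Definition 1 (Smooth read-only scheme).** Agent $i$ has a private state $\xi_i$ in a finite-dimensional space $X_i$, and
$$\xi_i^0=S_i(b_i),\qquad y_i=O_i(\xi_i),\qquad \xi_i\leftarrow G_i(\xi_i,\boldsymbol y_{-i})\ \text{ when $i$ is active}.$$
For $\boldsymbol b=0$ the initial state is at rest: it publishes $\boldsymbol y^*(0)$ and no update changes it. The maps $S_i,O_i,G_i$ are differentiable at this rest state. □

The state can store $b_i$, per-edge variables and any finite window of past readings. The maps may depend on the graph and on all the $p_i$. Every agent may read every other agent without delay. One example is SD-GENO with only the active agent updating, since its projections are inactive near the rest state.

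For each activation sequence, the *response to the share $b_j$* is
$$\dot{\boldsymbol y}^k[j]:=\frac{\partial\boldsymbol y^k}{\partial b_j}\Big|_{\boldsymbol b=0}.$$
The correct limit of every response is $v$.

### B. The obstruction

**Theorem 1.** In a smooth read-only scheme, there is at most one agent $j$ for which $\dot{\boldsymbol y}^k[j]\to v$ in probability. □

No stability of the private states is assumed. The theorem has two consequences for the iterates themselves.

**Corollary 1.** Consider any smooth read-only scheme.

(i) There is no sequence $c_k\to0$ such that $\mathbb E\|\boldsymbol y^k-\boldsymbol y^*(b)\|\le c_k\|\boldsymbol b\|$ for all $k$ and all $\boldsymbol b$ in a neighbourhood of $0$.

(ii) Suppose that the maps are affine near the rest state. Suppose also that, for each neighbourhood of that state, the probability of ever leaving it tends to zero as $\boldsymbol b\to0$. Then there are arbitrarily small $\boldsymbol b$ for which $\boldsymbol y^k$ does not converge to $\boldsymbol y^*(b)$ in probability. □

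**Remark 1.** The known exact algorithms avoid Theorem 1 in different ways. AD-GENO writes into the neighbours' memories. The methods in [3]–[5] publish auxiliary variables whose limits depend on the individual shares. Vanishing-step methods [20] use counters that never come to rest. The algorithm below also uses counters, but only to compare them, and its steps are constant.

## V. READ-ONLY ALGORITHM WITH TIME STAMPS

### A. Algorithm design

We begin with an edge-based iteration, which serves only for the analysis. Agent $i$ owns $u_i=\mathrm{col}(x_i,\lambda_i)$ and a vector $\sigma_{ij}\in\mathbb R^m$ for each $j\in\mathcal N_i$. Given an estimate $g_i$ of its gradient, it updates by
$$\begin{aligned}
x_i^+&=\mathrm{proj}_{\Omega_i}\big(x_i-\tau_i(g_i+A_i^\top\lambda_i)\big),\\
\lambda_i^+&=\Big[\lambda_i+\varepsilon_i\Big(A_i(2x_i^+-x_i)-b_i-\delta\sum_{j\in\mathcal N_i}(\lambda_i-\sigma_{ji})\Big)\Big]_+,\\
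\sigma_{ij}^+&=2\lambda_i^+-\sigma_{ji}\qquad(j\in\mathcal N_i).
\end{aligned}\tag{3}$$
The first two lines are a preconditioned forward-backward step, and the third is the reflection of PDMM.

The reflection sets $\sigma_{ij}+\sigma_{ji}$ to $2\lambda_i^+$, whatever its previous value. So this sum is always twice the current multiplier of the endpoint that updated last. An agent that knows who this was can recover $\sum_j\sigma_{ji}$ from its own sum $\sum_j\sigma_{ij}$ and the public multipliers. This gives Algorithm 1.

---

**Algorithm 1: RO-GENO** (Read-Only GNE seeking with Node variables)

**Input:** $x_i^0\in\Omega_i$, a common value $\lambda_i^0=\lambda^0\ge0$, $z_i^0=0$, $t_i^0=0$.

**Iteration $k$:** agent $i=i_k$ performs the following steps.

**Strategy update:** with $g_i$ the value of $F_i$ at possibly outdated strategies,
$$x_i^+=\mathrm{proj}_{\Omega_i}\big(x_i-\tau_i(g_i+A_i^\top\lambda_i)\big).$$

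**Reading:** read the current $(\lambda_j,t_j)$ for $j\in\mathcal N_i$.

**Multiplier update:**
$$\begin{aligned}
\tilde z_i&=z_i+2\delta\sum_{j\in\mathcal N_i:\ t_j>t_i}(\lambda_i-\lambda_j),\\
\lambda_i^+&=\big[\lambda_i+\varepsilon_i\big(A_i(2x_i^+-x_i)-b_i-\tilde z_i\big)\big]_+,\\
z_i^+&=\tilde z_i+\delta d_i(\lambda_i^+-\lambda_i),\\
t_i^+&=1+\max\{t_j:\ j\in\mathcal N_i\cup\{i\}\}.
\end{aligned}$$

**Writing:** overwrite the agent's own public memory with $(x_i^+,\lambda_i^+,t_i^+)$.

---

Between updates, an agent stores only $x_i,\lambda_i,z_i$ and the integer $t_i\le k$. The test $t_j>t_i$ holds exactly when $j$ has updated more recently than $i$.

**Lemma 1.** Start (3) from the same $u_i^0$ and from $\sigma^0_{ij}=\lambda^0$. For every activation sequence and the same gradient estimates, (3) and Algorithm 1 generate the same $(\boldsymbol x^k,\boldsymbol\lambda^k)$. Moreover, at every iteration,
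$$z_i=\delta\sum_{j\in\mathcal N_i}(\sigma_{ij}-\lambda_i),\qquad \sigma_{ij}+\sigma_{ji}=2\lambda_i\ \text{ whenever } j\in\mathcal N_i,\ t_i\ge t_j.\tag{4}$$
□

Summing (4) over the agents gives the conservation law that replaces the mailbox:
$$\sum_iz_i=\delta\sum_{i}\ \sum_{j\in\mathcal N_i:\ t_i>t_j}(\lambda_i-\lambda_j).$$
The sum of the $z_i$ need not be zero along the way, but it vanishes whenever the multipliers agree.

**Remark 2.** Lemma 1 uses only the reflection and the fact that agent $i$ needs the $\sigma_{ji}$ through their sum. It therefore also removes the edge variables from asynchronous PDMM for minimizing $\sum_ih_i(\lambda)$. In that case the multiplier update is $\lambda_i^+=\mathrm{prox}_{h_i/(\delta d_i)}\big(\lambda_i-\tilde z_i/(\delta d_i)\big)$.

### B. Convergence of RO-GENO

The strategy update does not use the neighbours' multipliers. The gradient and the projection can thus be computed from old data, while the neighbours keep updating. Only the closed-form multiplier update, with its reading and writing, must not overlap with that of a neighbour.

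**Assumption 3 (Bounded strategy delays).** The gradient estimates are $g_i^k=F_i\big(\mathrm{col}(x_j^{k-\varphi_{ij}^k})_{j\in\mathcal N}\big)$, where $0\le\varphi^k_{ij}\le\bar\varphi$, $\varphi_{ii}^k=0$, and $\boldsymbol x^s=\boldsymbol x^0$ for $s<0$. The delays are fixed for all $i,j$ before $i_k$ is drawn, and may depend arbitrarily on the past. □

For a given $\vartheta>0$, we choose positive steps such that
$$\tau_i^{-1}>\|A_i\|+\vartheta,\qquad \varepsilon_i^{-1}>\|A_i\|+\delta d_i.\tag{5}$$
The common parameter $\delta>0$ is arbitrary.

**Theorem 2.** Let Assumption 3 hold, let $\bar p\ge\max_ip_i$, and impose (5) with
$$\vartheta=\frac{3\ell^2}{\alpha}\big(1+N\bar p\,\bar\varphi^2\big).$$
Then Algorithm 1 has the following properties.

(i) Almost surely, $\boldsymbol x^k\to\boldsymbol x^*$, and all the $\lambda_i^k$ converge to one multiplier satisfying (1).

(ii) $\sum_{k\ge0}\mathbb E\|\boldsymbol x^k-\boldsymbol x^*\|^2\le C_0/p_{\min}$, where $C_0$ depends only on the game, the graph, the steps and the initial point.

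(iii) If the $\Omega_i$ are polyhedra, there is a deterministic $\varrho<1$ such that, almost surely, $(\boldsymbol x^k,\boldsymbol\lambda^k)$ is within $O(\varrho^k)$ of its limit. □

**Remark 3.** The choice $\bar p=1$ is always admissible, so the steps need no information on the $p_i$. In contrast, the relaxation step allowed in [1], [2] vanishes with $p_{\min}$. The order $1/p_{\min}$ in (ii) is optimal. Indeed, $x_i$ cannot change before $i$ is first active, so for every algorithm the sum is at least $\sum_i\|x_i^0-x_i^*\|^2/p_i$.

### C. Delayed multipliers

Theorem 2 does not cover outdated multipliers, which the model of [1] allows. They can be handled at the price of waiting.

In *gated RO-GENO*, agent $i$ publishes the parity of its number of updates in place of $t_i$. It updates only if the parity that it reads differs from its own for every neighbour $j<i$, and equals its own for every neighbour $j>i$. The sum defining $\tilde z_i$ then runs over all neighbours, and $g_i$ is evaluated at the strategies just read.

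We now drop Standing Assumption 2 and Assumption 3. Each agent wakes up infinitely often, and each computation takes finite time. Reading a public memory may return any of its past contents, but never one older than the same agent read before. A content that is not overwritten is eventually seen.

**Theorem 3.** Impose (5) with $\vartheta=N\ell^2/\alpha$. For all such schedules and delays, every agent in gated RO-GENO updates infinitely often, and the strategies converge to $\boldsymbol x^*$. □

## VI. COMPARISON WITH AD-GENO

We compare the two algorithms analytically on the game (2), without delays. Both start from $\boldsymbol x^0=0$ and $\lambda_i^0=1$, with zero auxiliary variables. For $y_i=(x_i,\lambda_i)$, let
$$J_j=\sum_{k\ge0}\mathbb E\|\dot{\boldsymbol y}^k[j]-v\|^2$$
be the total squared error of the response to $b_j$. By Theorem 1, a smooth read-only scheme has $J_j=\infty$ for all but at most one $j$.

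AD-GENO is constructed to have the same $(\boldsymbol x,\boldsymbol\lambda)$ trajectories as the following edge iteration [1], [2]. The edges are oriented, $E$ is the incidence matrix, and $\boldsymbol s$ collects the edge variables. The active agent computes $x_i^+$ as in (3), and
$$\lambda_i^+=\big[\lambda_i+\varepsilon_i\big(A_i(2x_i^+-x_i)-b_i-(E^\top\boldsymbol s)_i-\gamma(L\boldsymbol\lambda)_i\big)\big]_+.\tag{6}$$
It adds $\eta\delta(\lambda_i-\lambda_j)$ to $s_{ij}$ for each outgoing edge $(i,j)$. It then moves $(x_i,\lambda_i)$ a fraction $\eta$ of the way to $(x_i^+,\lambda_i^+)$. The constant $\gamma$ differs between [1] and [2], and its value is irrelevant here.

**Proposition 1.**

(i) Fix steps for RO-GENO as in Theorem 2 with $\bar\varphi=0$. Then $J_j\le C/p_{\min}$ for all $j$ and all activation probabilities, with $C$ independent of those probabilities.

(ii) Suppose that some agent has two outgoing edges, as happens for every orientation when there are more edges than nodes. For every fixed choice of positive steps in AD-GENO, there are activation probabilities and an agent $j$ with $J_j=\infty$. □

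The dependence of AD-GENO's steps on the update frequencies thus belongs to the algorithm itself. It occurs on the dense graphs for which node variables were introduced.

## VII. CONCLUSION

In asynchronous GNE seeking with node variables, the mailbox cannot simply be dropped from a smooth scheme. It can be replaced by the knowledge of which neighbour updated last. The replacement keeps exact convergence with constant steps, and frees the steps from the update frequencies.

We do not know whether an algorithm with the same memory and messages can tolerate outdated multipliers without waiting. Theorem 2 avoids waiting and Theorem 3 tolerates such delays, but neither does both.

## APPENDIX

### Proof of Theorem 1

By the chain rule, the responses are outputs of a linear system on $X=\bigoplus_iX_i$. Agent $i$ has output $y_i=C_i\xi_i$. Its activation applies a linear map $\Psi_i$ that replaces $\xi_i$ by $M_i\xi_i+B_i\boldsymbol y_{-i}$ and fixes the other blocks. The response to $b_j$ starts from a vector $\beta_j\in X_j$. Suppose that the responses for two distinct agents $j_1,j_2$ both converge to $v$ in probability.

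*Step 1: a conserved functional.* Let $\mathcal C$ be the set of initial states $\xi$ from which the output converges in probability to $\phi(\xi)v$, for some deterministic scalar $\phi(\xi)$. It is a subspace containing $\beta_{j_1}$ and $\beta_{j_2}$. Since $v\ne0$, the functional $\phi$ is well defined and linear on $\mathcal C$.

Conditioning on the event $i_0=i$, which has positive probability, shows that $\Psi_i\mathcal C\subseteq\mathcal C$ and $\phi\circ\Psi_i=\phi$ on $\mathcal C$. Hence
$$\mathcal C_i:=(\Psi_i-I)\mathcal C$$
is a subspace of $X_i\cap\mathcal C$ on which $\phi$ vanishes.

*Step 2: each agent can sustain the output $v_i$ from a state in $\mathcal C_i$.* Fix $i$, choose $j\in\{j_1,j_2\}\setminus\{i\}$, and run the system from $\beta_j$. The block $\xi_i^k$ starts at zero and has increments in $\mathcal C_i$. So it stays in $\mathcal C_i$.

For $K\ge0$, define the linear map
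$$\mathcal L_K(\xi_i,\boldsymbol y_{-i})=\big(\boldsymbol y_{-i},\,y_i^{(0)},\dots,y_i^{(K)}\big),\qquad\xi_i\in\mathcal C_i.$$
Here $y_i^{(s)}$ is the output of agent $i$ after $s$ updates from $\xi_i$, with the input frozen at $\boldsymbol y_{-i}$.

The event $i_k=\dots=i_{k+K-1}=i$ has probability $p_i^K$ for every $k$. For each $\epsilon>0$, the probability that $\boldsymbol y^k,\dots,\boldsymbol y^{k+K}$ are all within $\epsilon$ of $v$ tends to one. The two events therefore intersect for large $k$. So $(v_{-i},v_i,\dots,v_i)$ lies in the closure of the range of $\mathcal L_K$. That range is a finite-dimensional subspace, and hence contains the point.

It follows that the sets
$$\{\xi_i\in\mathcal C_i:\ \mathcal L_K(\xi_i,v_{-i})=(v_{-i},v_i,\dots,v_i)\}$$
are nonempty affine subspaces. They decrease with $K$, so they are eventually constant and have a common point $\xi_i^\circ$. Started from $\xi_i^\circ$ with constant input $v_{-i}$, agent $i$ outputs $v_i$ forever.

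*Step 3: gluing.* Let $\xi^\circ=\sum_i\xi_i^\circ$. By Step 1, $\xi^\circ\in\mathcal C$ and $\phi(\xi^\circ)=0$. Run the system from $\xi^\circ$ along any activation sequence. By induction, each agent $i$ only ever reads $v_{-i}$, so the output is always $v$. Thus $\phi(\xi^\circ)=1$, a contradiction. ∎

### Proof of Corollary 1

Fix $j$, and let $b_j=h$ be the only nonzero share.

(i) For fixed $k$ there are finitely many activation sequences. Dividing the bound by $|h|$ and letting $h\to0$ gives $\mathbb E\|\dot{\boldsymbol y}^k[j]-v\|\le c_k$. This would hold for every $j$, contradicting Theorem 1.

(ii) Suppose that convergence holds for all small $\boldsymbol b$, and fix $\nu>0$. For small $h\ne0$, the state stays in the affine region with probability at least $1-\nu$. On that event, $\boldsymbol y^k-\boldsymbol y^*(h)=h(\dot{\boldsymbol y}^k[j]-v)$ for all $k$. Hence $\limsup_k\mathbb P[\|\dot{\boldsymbol y}^k[j]-v\|>\epsilon]\le\nu$ for every $\epsilon>0$. Since $\nu$ and $j$ are arbitrary, this contradicts Theorem 1. ∎

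### Proof of Lemma 1

The identities (4) hold initially. Suppose that they hold before agent $i$ updates. Then $2\lambda_i-\sigma_{ij}-\sigma_{ji}$ equals $2(\lambda_i-\lambda_j)$ if $t_j>t_i$, and equals $0$ otherwise. Therefore
$$\delta\sum_{j\in\mathcal N_i}(\lambda_i-\sigma_{ji})=z_i+\delta\sum_{j\in\mathcal N_i}(2\lambda_i-\sigma_{ij}-\sigma_{ji})=\tilde z_i ,$$
and the two algorithms compute the same $x_i^+$ and $\lambda_i^+$. Next,
$$\delta\sum_{j\in\mathcal N_i}(\sigma_{ij}^+-\lambda_i^+)=\delta\sum_{j\in\mathcal N_i}(\lambda_i^+-\sigma_{ji})=\tilde z_i+\delta d_i(\lambda_i^+-\lambda_i)=z_i^+.$$
Finally, $t_i^+>t_j$ and $\sigma_{ij}^++\sigma_{ji}=2\lambda_i^+$ for all $j\in\mathcal N_i$. The remaining identities in (4) involve only unchanged variables. ∎

### Auxiliary lemmas

Let $\varpi=\mathrm{col}(\boldsymbol u,\boldsymbol\sigma)$. Let $T\varpi$ be the result of all agents applying (3) simultaneously with the constant vectors $g_i=F_i(\boldsymbol x^*)$. Define
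$$\mathcal R(\varpi)=\mathrm{col}(\boldsymbol x-\boldsymbol x^*,\ T\varpi-\varpi),\qquad\mathcal Z=\mathcal R^{-1}(0).$$
The map $\mathcal R$ is Lipschitz, so $\mathcal Z$ is closed.

**Lemma 2.** The set $\mathcal Z$ is nonempty. At each of its points, all the $\lambda_i$ equal one multiplier satisfying (1).

*Proof.* At a point of $\mathcal Z$ we have $2\lambda_i=\sigma_{ij}+\sigma_{ji}=2\lambda_j$ on every edge. So the multipliers have a common value $\lambda^*$, and the vectors $z_i^*=\delta\sum_j(\lambda^*-\sigma_{ji})$ sum to zero. The first line of (3) gives the first inclusion in (1). The second line gives $A_ix_i^*-b_i-z_i^*\in\mathrm N_+(\lambda^*)$, and summing over $i$ gives the second inclusion in (1).

Conversely, take $\lambda^*$ satisfying (1), and set $z_i^*=A_ix_i^*-b_i+(b-A\boldsymbol x^*)/N$. These vectors sum to zero, so $\delta L\boldsymbol\theta=\boldsymbol z^*$ has a solution. The point with $\boldsymbol x=\boldsymbol x^*$, $\lambda_i=\lambda^*$ and $\sigma_{ij}=\lambda^*+\theta_i-\theta_j$ lies in $\mathcal Z$. ∎

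Define
$$\Phi_i=\begin{bmatrix}\tau_i^{-1}I&-A_i^\top\\-A_i&(\varepsilon_i^{-1}-\delta d_i)I\end{bmatrix}.$$
By (5), there is $c_0>0$ such that, for all $u_i=\mathrm{col}(x_i,\lambda_i)$,
$$\|u_i\|_{\Phi_i}^2\ge\vartheta\|x_i\|^2+c_0\|u_i\|^2.\tag{7}$$
Fix $\varpi^*\in\mathcal Z$. A bar on a variable denotes its deviation from $\varpi^*$.

**Lemma 3.** The update (3) satisfies
$$\|\bar u_i^+\|_{\Phi_i}^2+\frac\delta2\sum_{j\in\mathcal N_i}\|\bar\sigma_{ij}^+\|^2\le\|\bar u_i\|^2_{\Phi_i}+\frac\delta2\sum_{j\in\mathcal N_i}\|\bar\sigma_{ji}\|^2-\|u_i^+-u_i\|^2_{\Phi_i}-2\langle g_i-F_i(\boldsymbol x^*),\bar x_i^+\rangle .$$

*Proof.* The operator $\mathcal A_i(x,\lambda)=\big(A_i^\top\lambda+\mathrm N_{\Omega_i}(x)\big)\times\big(b_i-A_ix+\mathrm N_+(\lambda)\big)$ is monotone. The first two lines of (3) say that
$$0\in\Phi_i(u_i^+-u_i)+\mathcal A_i(u_i^+)+\mathrm{col}\Big(g_i,\ \delta\sum_j(\lambda_i^+-\sigma_{ji})\Big).$$
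The same inclusion holds at $\varpi^*$, with $u_i^+=u_i=u_i^*$ and $g_i=F_i(\boldsymbol x^*)$. Monotonicity gives
$$\langle\Phi_i(u_i^+-u_i),\bar u_i^+\rangle+\langle g_i-F_i(\boldsymbol x^*),\bar x_i^+\rangle+\delta\sum_j\langle\bar\lambda_i^+-\bar\sigma_{ji},\bar\lambda_i^+\rangle\le0 .$$
Twice the first term equals $\|\bar u_i^+\|^2_{\Phi_i}-\|\bar u_i\|_{\Phi_i}^2+\|u_i^+-u_i\|^2_{\Phi_i}$. Since $\bar\sigma_{ij}^+=2\bar\lambda_i^+-\bar\sigma_{ji}$, we also have
$$4\langle\bar\lambda_i^+-\bar\sigma_{ji},\bar\lambda_i^+\rangle=\|\bar\sigma_{ij}^+\|^2-\|\bar\sigma_{ji}\|^2.$$
Substituting both identities proves the claim. ∎

Lemma 3 gives no direct control on the disagreement of the multipliers. The next lemma recovers it from two consecutive sweeps.

**Lemma 4.** Suppose that $(i_k,\dots,i_{k+2N-1})=(1,\dots,N,1,\dots,N)$. Then
$$\|L\boldsymbol\lambda^k\|\le C\omega,\qquad \omega:=\max_{k\le s<k+2N}\|\boldsymbol u^{s+1}-\boldsymbol u^s\|.$$

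*Proof.* Fix an agent $i$ and one of the $m$ constraints. All vectors in $\mathbb R^m$ below are read in that component. The two updates of $i$ take $(x_i,\lambda_i)$ to $(x_i',\lambda_i')$ and then to $(x_i'',\lambda_i'')$. Let $\tilde z'$ and $\tilde z''$ be the values of $\tilde z_i$ that they use, and let $s$ be the time of the second update.

Every neighbour updates in between, so
$$\tilde z''-\tilde z'=\delta d_i(\lambda_i'-\lambda_i)+2\delta(L\boldsymbol\lambda^s)_i .$$
Since $[a]_+\ge a$, we have
$$\tilde z'\ge A_i(2x_i'-x_i)-b_i-\varepsilon_i^{-1}(\lambda_i'-\lambda_i).$$
There are two cases.

- If $\lambda_i''>0$, then $\tilde z''=A_i(2x_i''-x_i')-b_i-\varepsilon_i^{-1}(\lambda_i''-\lambda_i')$. Subtracting gives $\tilde z''-\tilde z'\le C\omega$, and hence $(L\boldsymbol\lambda^s)_i\le C\omega$.
- If $\lambda_i''=0$, then $\lambda_i'\le\omega$. All multipliers are nonnegative, so $(L\boldsymbol\lambda^s)_i\le d_i\lambda_i'\le d_i\omega$.

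As $\|\boldsymbol\lambda^s-\boldsymbol\lambda^k\|\le2N\omega$, we obtain $(L\boldsymbol\lambda^k)_i\le C\omega$ for every $i$. These $N$ numbers sum to zero, so they are also bounded below by $-C\omega$. ∎

### Proof of Theorem 2

By Lemma 1 we may work with (3). Let $\mathbb E_k$ be the expectation conditional on everything fixed before $i_k$ is drawn. Let $\tilde\varpi^k$ collect the updates that the agents would make at time $k$. Then $\varpi^{k+1}$ takes the block of $i_k$ from $\tilde\varpi^k$ and keeps the other blocks. Each $\varpi^k$ has finitely many possible values, so all expectations below are finite.

*Step 1: descent.* Set $\kappa=3N\ell^2\bar\varphi/\alpha$, and define
$$V_i(\varpi)=\|\bar u_i\|^2_{\Phi_i}+\frac\delta2\sum_{j\in\mathcal N_i}\|\bar\sigma_{ij}\|^2,$$
$$Q_k=\sum_{s=1}^{\bar\varphi}\|\boldsymbol x^{k-s+1}-\boldsymbol x^{k-s}\|^2,\qquad H_k=\sum_{s=1}^{\bar\varphi}(\bar\varphi+1-s)\|\boldsymbol x^{k-s+1}-\boldsymbol x^{k-s}\|^2,$$
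$$W_k=\sum_ip_i^{-1}V_i(\varpi^k)+\kappa H_k .$$
Note that $Q_k\le H_k\le\bar\varphi Q_k$. The sum $\sum_ip_i^{-1}V_i(\varpi)$ is the square of a norm of $\varpi-\varpi^*$, which we denote by $\|\cdot\|_P$.

Write $\boldsymbol r=\tilde{\boldsymbol x}^k-\boldsymbol x^k$. Then $\mathbb E_kH_{k+1}-H_k\le\bar\varphi\,\bar p\,\|\boldsymbol r\|^2-Q_k$. We now sum Lemma 3 over $i$, noting that each ordered pair of neighbours occurs once on each side. With (7), this gives
$$\begin{aligned}
\mathbb E_k\|\bar\varpi^{k+1}\|_P^2-\|\bar\varpi^k\|_P^2&=\sum_i\big(V_i(\tilde\varpi^k)-V_i(\varpi^k)\big)\\
&\le-\vartheta\|\boldsymbol r\|^2-c_0\|\tilde{\boldsymbol u}^k-\boldsymbol u^k\|^2-2\langle\boldsymbol g^k-F(\boldsymbol x^*),\tilde{\boldsymbol x}^k-\boldsymbol x^*\rangle .
\end{aligned}$$
The Cauchy–Schwarz inequality, applied to the delayed increments, gives
$$\|\boldsymbol g^k-F(\boldsymbol x^k)\|^2\le N\ell^2\bar\varphi\,Q_k.\tag{8}$$
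By strong monotonicity, Young's inequality and $\alpha\le\ell$,
$$\begin{aligned}
-2\langle\boldsymbol g^k-F(\boldsymbol x^*),\tilde{\boldsymbol x}^k-\boldsymbol x^*\rangle&\le-\alpha\|\tilde{\boldsymbol x}^k-\boldsymbol x^*\|^2+\tfrac1\alpha\|\boldsymbol g^k-F(\tilde{\boldsymbol x}^k)\|^2\\
&\le-\tfrac\alpha2\|\boldsymbol x^k-\boldsymbol x^*\|^2+\tfrac{3\ell^2}\alpha\|\boldsymbol r\|^2+\tfrac{2\kappa}3Q_k .
\end{aligned}$$
Since $\vartheta=3\ell^2/\alpha+\kappa\bar\varphi\bar p$, the terms in $\|\boldsymbol r\|^2$ cancel. We obtain
$$\mathbb E_kW_{k+1}\le W_k-D_k,\qquad D_k:=\tfrac\alpha2\|\boldsymbol x^k-\boldsymbol x^*\|^2+c_0\|\tilde{\boldsymbol u}^k-\boldsymbol u^k\|^2+\tfrac\kappa3Q_k.\tag{9}$$
Thus $\sum_k\mathbb ED_k\le W_0\le p_{\min}^{-1}\sum_iV_i(\varpi^0)$, which proves (ii).

*Step 2: the full residual.* The activation pattern of Lemma 4 has conditional probability $\prod_ip_i^2>0$. Also, $\|\boldsymbol u^{s+1}-\boldsymbol u^s\|\le\|\tilde{\boldsymbol u}^s-\boldsymbol u^s\|$. Hence
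$$\|L\boldsymbol\lambda^k\|^2\le C\sum_{s=k}^{k+2N-1}\mathbb E_kD_s .$$
By (4), $\tilde\sigma_{ij}^k-\sigma_{ij}^k=2(\tilde\lambda_i^k-\lambda_l^k)$ for some $l\in\{i,j\}$. As the graph is connected,
$$\|\tilde\varpi^k-\varpi^k\|\le C\big(\|\tilde{\boldsymbol u}^k-\boldsymbol u^k\|+\|L\boldsymbol\lambda^k\|\big).$$
The update (3) is Lipschitz in $g_i$, so (8) gives
$$\|T\varpi^k-\tilde\varpi^k\|\le C\big(\|\boldsymbol x^k-\boldsymbol x^*\|+\sqrt{Q_k}\big).\tag{10}$$
Together, these bounds give $\|\mathcal R(\varpi^k)\|^2+H_k\le C\sum_{s=k}^{k+2N-1}\mathbb E_kD_s$. When $\bar\varphi=0$, the terms $Q_k$ and $H_k$ are simply zero. Iterating (9), we find $c_1>0$, independent of $k$ and of $\varpi^*$, such that
$$\mathbb E_kW_{k+2N}\le W_k-c_1\big(\|\mathcal R(\varpi^k)\|^2+H_k\big).\tag{11}$$

*Step 3: convergence.* By (11), $\sum_k\mathbb E\big(\|\mathcal R(\varpi^k)\|^2+H_k\big)<\infty$. So $\mathcal R(\varpi^k)\to0$ and $H_k\to0$ almost surely. By (9), $W_k$ is a nonnegative supermartingale. Hence $\|\varpi^k-\varpi^*\|_P$ converges almost surely.

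On one event of probability one, this holds for all $\varpi^*$ in a countable dense subset of $\mathcal Z$. By the triangle inequality it then holds for all $\varpi^*\in\mathcal Z$. On that event, $\varpi^k$ is bounded and has a cluster point, which lies in $\mathcal Z$ by continuity of $\mathcal R$. Taking this point as $\varpi^*$ shows that $\varpi^k$ converges to it. Lemma 2 gives (i).

*Step 4: linear rate.* If the $\Omega_i$ are polyhedra, then $\mathcal R$ is piecewise affine. This is so even for nonlinear $F$, because $T$ involves only the constant $F(\boldsymbol x^*)$. We use Robinson's theorem [21]: if the graph of $\mathcal R$ is a finite union of polyhedra and $\mathcal R^{-1}(0)\neq\varnothing$, there are $\epsilon,C>0$ such that
$$\mathrm{dist}\big(\varpi,\mathcal R^{-1}(0)\big)\le C\|\mathcal R(\varpi)\|\quad\text{whenever }\|\mathcal R(\varpi)\|\le\epsilon .$$

Let $Y_k=\min_{\varpi^*\in\mathcal Z}W_k$, and let $\chi_k$ be the indicator of the event $\|\mathcal R(\varpi^k)\|\le\epsilon$. Apply (11) with a minimizing $\varpi^*$, separately for each of the finitely many values of $\varpi^k$. This gives $\mathbb E_kY_{k+2N}\le(1-c_2\chi_k)Y_k$ for some $c_2\in(0,1)$. For each $a\in\{0,\dots,2N-1\}$, the sequence
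$$Y_{a+2Nn}\prod_{s<n}(1-c_2\chi_{a+2Ns})^{-1},\qquad n\ge0,$$
is therefore a nonnegative supermartingale, and so is almost surely bounded. By Step 3, almost surely $\chi_k=1$ for all large $k$. Thus $Y_k=O(\varrho^{2k})$ with $\varrho=(1-c_2)^{1/(4N)}$.

Finally, (10) and the Lipschitz continuity of $\mathcal R$ give
$$\|\varpi^{k+1}-\varpi^k\|\le\|\tilde\varpi^k-\varpi^k\|\le C\sqrt{Y_k}.$$
Summing the tail proves (iii). ∎

### Proof of Theorem 3

Consider an edge with endpoints $j<i$. Initially, the gate on this edge is open for $j$ and closed for $i$. An update closes the gate of the agent that makes it. That gate reopens only when the agent sees the next update of the other endpoint, since readings never go back in time.

By induction, the updates on this edge alternate as $j,i,j,i,\dots$, and each uses the current content of the other endpoint. So the $r$-th update of each agent is the same as under the cyclic order $1,\dots,N$.

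If agent $i$ has made $r_i$ updates, the agent with the lexicographically smallest pair $(r_i,i)$ eventually finds all its gates open. There is thus no deadlock. By alternation and connectivity, all agents update infinitely often.

Under the cyclic order, the gated update coincides with Algorithm 1. From the second sweep on, every neighbour has the more recent stamp. In the first sweep, the neighbours that have not yet updated hold $\lambda^0$ and contribute zero. So Lemmas 1 and 3 apply.

Let $\boldsymbol x^{[r]}$ be the strategies after $r$ sweeps, and let $U_r$ be the value at that time of
$$\sum_i\|\bar u_i\|^2_{\Phi_i}+\frac\delta2\sum_i\sum_{j\in\mathcal N_i,\ j<i}\|\bar\sigma_{ij}\|^2 .$$
Add Lemma 3 over one sweep. For $j<i$, the value $\sigma_{ji}$ produced by $j$ is the one used by $i$, so its two occurrences cancel.

The gradients used in the sweep satisfy $\|\boldsymbol g-F(\boldsymbol x^{[r+1]})\|^2\le N\ell^2\|\boldsymbol x^{[r+1]}-\boldsymbol x^{[r]}\|^2$. Using (7), strong monotonicity and Young's inequality, we get
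$$U_{r+1}-U_r\le-\alpha\|\boldsymbol x^{[r+1]}-\boldsymbol x^*\|^2-\Big(\vartheta-\frac{N\ell^2}\alpha\Big)\|\boldsymbol x^{[r+1]}-\boldsymbol x^{[r]}\|^2 .$$
Hence $\sum_r\|\boldsymbol x^{[r]}-\boldsymbol x^*\|^2<\infty$. ∎

### Proof of Proposition 1

(i) Let $b_j=h$ be the only nonzero share. The construction in Lemma 2 gives $\varpi^*\in\mathcal Z$ with $\|\varpi^0-\varpi^*\|\le C|h|$. By (9), $\sum_k\mathbb ED_k\le Ch^2/p_{\min}$.

Fix a horizon $K$. For small $h$, no projection is active up to time $K$. Up to that time, $\boldsymbol y^k-\boldsymbol y^*(h)=h(\dot{\boldsymbol y}^k[j]-v)$ and
$$\tilde x_i^k-x_i^k=-\tau_i(\bar x_i^k+\bar\lambda_i^k).$$
The last identity gives $\|\boldsymbol y^k-\boldsymbol y^*(h)\|^2\le CD_k$. None of these constants depends on the $p_i$ or on $K$. Divide by $h^2$ and let $K\to\infty$.

(ii) Let agent $o$ have outgoing edges to $j$ and $j'$. Take $p_o=1-q$, and $p_i=q/(N-1)$ for $i\neq o$. Call the agents other than $o$ slow. All variables below denote responses to $b_j$, so they follow the linearization of (6).

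Let $\Delta_n$ be the value of $\lambda_j-\lambda_{j'}$ just after the $n$-th slow activation. If $i_0=j$, then $\Delta_1=-\eta\varepsilon_j$. Hence $\mathbb E\Delta_1^2>0$.

Condition on the history up to the $n$-th slow activation. Agent $o$ next updates a geometric number $\nu$ of times, with variance $(1-q)/q^2$. Then an independent, uniformly chosen slow agent updates. During the $\nu$ updates of $o$, the difference $s_{oj}-s_{oj'}$ changes by exactly $-\eta\delta\nu\Delta_n$.

If the next slow agent is $j$ or $j'$, then $\Delta_{n+1}$ equals, respectively,
$$\Delta'=\Delta_n+\eta\varepsilon_j(a+s_{oj}+\gamma\lambda_o),\qquad\Delta''=\Delta_n-\eta\varepsilon_{j'}(a'+s_{oj'}+\gamma\lambda_o).$$
Here $s_{oj}$, $s_{oj'}$ and $\lambda_o$ are taken after the $\nu$ updates. The terms $a$ and $a'$ involve only variables that $o$ does not change. Therefore
$$\Delta'/\varepsilon_j+\Delta''/\varepsilon_{j'}=a''-\eta^2\delta\,\nu\,\Delta_n,$$
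with $a''$ determined by the history.

Let $\underline\varepsilon=\min\{\varepsilon_j,\varepsilon_{j'}\}$. Then $\Delta'^2+\Delta''^2\ge\tfrac12\underline\varepsilon^2(a''-\eta^2\delta\nu\Delta_n)^2$. Bounding the second moment below by the variance gives
$$\mathbb E\Delta_{n+1}^2\ge\frac{\underline\varepsilon^2\eta^4\delta^2(1-q)}{2(N-1)q^2}\ \mathbb E\Delta_n^2 .$$
For small $q$, the factor exceeds one. Since $v_j=v_{j'}$, we conclude that $J_j\ge\frac12\sum_n\mathbb E\Delta_n^2=\infty$. ∎
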